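\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Tm}{\mathcal{T}_{\mathrm{MSM}}}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\BL}{\mathrm{BL}}

\title{Separating Hidden Confounding from Aleatoric Noise in Gaussian
Mixture Outcomes: Sharp Causal-Effect Intervals and Exact Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standard sensitivity intervals for the conditional average treatment effect (CATE) let a hidden confounder act on all of the unexplained variation in the outcome.
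We study what changes when a Gaussian mixture outcome model is read causally: given the covariates and the confounder, each potential outcome is Gaussian, with at most $J$ unknown mean--variance pairs in a known compact set.
Under the marginal sensitivity model with $\Gamma>1$, the sharp interval then ignores the component variances and is strictly narrower than the usual sharp interval.
Our main result determines how fast it can be learned.
Suppose the rarer treatment arm has $n$ units in expectation, and that the sampled units' propensities and outcome distribution functions are within $b$ of the individual's.
For fixed $J\ge2$ and $\Gamma>1$, the smallest worst-case overshoot of a valid interval has order $(b+n^{-1/2})^{1/(4J-2)}$.
One interval attains this rate, has finite-sample coverage, and adapts to mixtures with fewer or well-separated components.
The proof also shows that the minimax Wasserstein rate for a univariate mixture of $J\geq 2$ Gaussians with unequal variances, on a compact parameter set, is $n^{-1/(8J-4)}$.
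To our knowledge, this exponent was known only for $J=2$.
\end{abstract}

\section{Introduction}

Why do two patients with the same record, given the same drug, fare differently?
Did their doctors see something that the record omits, or was one of them simply lucky?
The first explanation threatens a causal conclusion and the second does not.
An analysis that cannot tell them apart has to treat luck as possible confounding, and it will withhold recommendations that could safely have been made.

\citet{jesson} describe three reasons for withholding a recommendation.
The data may contain nobody like the individual (\textbf{similarity}), comparable people may nearly all receive one treatment (\textbf{overlap}), or a confounder may be unrecorded (\textbf{context}).
They combine these in one interval for the CATE.
Because a hidden confounder can split the outcome distribution into several modes, they fit a mixture of $J$ Gaussians with free weights, means and variances.
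They also point out that the share of the unexplained, or \emph{aleatoric}, variance that is due to confounding cannot be identified without more assumptions.
Their interval accordingly uses the mixture only as a density, inside the bounds of \citet{kallus}.
Later work found the sharp bounds for a general density \citep{dornguo,dgk,oprescu}.
These too allow treatment to be selected on every part of the outcome.

We ask what can be learned if the reason for fitting the mixture is true, so that the confounder chooses the component and the noise within a component is unconfounded.
Other methods limit the confounder's effect on the outcome through an extra sensitivity parameter \citep{cinelli}.
Here that effect is learned from the data.
Mixture structure has been used before to identify or bound effects under a discrete confounder \citep{gardner,jun,saha}, and identification is also the easy part of our problem.
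The hard part is statistical, because several narrow components can imitate a wide one extremely well.
In causal terms, confounding can imitate noise.

We determine exactly how well.
If the outcome distribution is known to accuracy $\varepsilon$, the sharp interval is known to accuracy $\varepsilon^{1/(4J-2)}$, and in the worst case no better.
This requires the optimal stability exponent for Gaussian mixtures with unequal variances, an estimation problem that goes back to \citet{pearson}.
\citet{hardt} solved it for two components.
For $J$ components they showed that accuracy $\delta$ needs on the order of $\delta^{-(6J-2)}$ samples or more.
We show that the exact order is $\delta^{-(8J-4)}$.

Section~\ref{sec:bounds} gives the sharp interval.
Section~\ref{sec:estimator} constructs an estimator that accounts for similarity, overlap and context.
Section~\ref{sec:tight} gives matching upper and lower bounds on its overshoot, and Section~\ref{sec:cons} draws consequences for mixture estimation and mixture density networks.
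Section~\ref{sec:examples} works through the simulation of \citet{jesson}.

\section{Sources of Unexplained Variance}
\label{sec:setup}

Let $T\in\{0,1\}$ be the treatment, $Y^0,Y^1$ the potential outcomes, and $Y=Y^T$.
Fix an individual with covariates $\x$.
Everything below is conditional on $\X=\x$ unless stated otherwise.
The target is $\tau(\x)=\E[Y^1-Y^0]$.
Write $e_t=P(T=t)\in(0,1)$ and $\mu_t=\E[Y\mid T=t]$.

Fix an integer $J$ and a rectangle $\Theta=[-a_{\max},a_{\max}]\times[v_{\min},v_{\max}]$ of means and variances, with $a_{\max}>0$ and $0<v_{\min}<v_{\max}$.
Let $\G_J$ be the set of probability measures on $\Theta$ with at most $J$ atoms.
For $G\in\G_J$, let $F_G$ and $f_G$ be the distribution function and density of $\int\mathcal N(a,v)\,dG(a,v)$.
We write $\dK(G,G')=\sup_y|F_G(y)-F_{G'}(y)|$, and $W_1$ for the Wasserstein distance with cost $|a-a'|+|v-v'|$.

We make three assumptions.
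\begin{enumerate}
\item \textbf{Bounded confounding.}
There is a hidden variable $U$ such that $(Y^0,Y^1)$ is independent of $T$ given $U$, and
\[
\Gamma^{-1}\le\frac{P(T=1\mid U)\,e_0}{P(T=0\mid U)\,e_1}\le\Gamma .
\]
\item \textbf{Gaussian response classes.}
For each $t$, $Y^t\mid U\sim\mathcal N(a_t(U),v_t(U))$, where $(a_t(U),v_t(U))$ takes at most $J$ values, all in $\Theta$.
We write $G_t\in\G_J$ for the law of this pair given $T=t$.
\item \textbf{Comparable units.}
We observe independent pairs $(T_i,Y_i)$, $i\le n$.
For a known $b\ge0$ and all $i$ and $t$,
\[
|P(T_i=t)-e_t|\le b,\qquad
\sup_y|P(Y_i\le y\mid T_i=t)-F_{G_t}(y)|\le b .
\]
\end{enumerate}

Assumption 1 is the marginal sensitivity model (MSM) of \citet{tan}, and $\Gamma$ measures the lack of \textbf{context}.
Assumption 2 makes $F_{G_t}$ the outcome distribution in arm $t$, which is the form fitted by \citet{jesson}.
It adds the causal claim that treatment does not depend on the noise within a component.
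The variable $U$ itself is unrestricted, and the classes of the two arms need not correspond.

In Assumption 3 the units could be the neighbours of $\x$ in a covariate space of any dimension, with their covariates held fixed.
The number $b$ measures the lack of \textbf{similarity}.
The expected size of the rarer arm measures \textbf{overlap}.
With $n_t=\#\{i:T_i=t\}$, we combine the two in
\[
n_*=\min_t\E\, n_t,\qquad \varepsilon=\min\{1,\;b+n_*^{-1/2}\}.
\]

\section{Proposed Method}

\subsection{Preliminaries}

\subsubsection{Bounds That Treat All Variance as Confounding}

For a law $Q$ on $\R$ with a finite mean, put
\begin{equation}\label{eq:D}
D^\pm(Q)=\min_{q\in\R}\int\ell(\pm y-q)\,dQ(y),\qquad
\ell(u)=(\Gamma-1)u_++(1-\Gamma^{-1})(-u)_+ .
\end{equation}
These are the largest upward and downward shifts of the mean that a likelihood ratio in $[\Gamma^{-1},\Gamma]$ can produce.
Both are $(\Gamma-1)$-Lipschitz in $W_1$, because $\ell$ is $(\Gamma-1)$-Lipschitz.
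Let $Q_t$ be the law of $Y$ given $T=t$.
Under Assumption 1 alone, the sharp interval for $\tau(\x)$ is
\[
\Tm=\mu_1-\mu_0+\bigl[-e_0D^-(Q_1)-e_1D^+(Q_0),\;\;e_0D^+(Q_1)+e_1D^-(Q_0)\bigr]
\]
\citep{dornguo,dgk,oprescu}.
It is contained in the population interval used by \citet{kallus} and \citet{jesson}.

\subsubsection{Recovering a Mixture from Its Density}

When the $J$ components share one variance, the minimax $W_1$ rate for the mixing law is $n^{-1/(4J-2)}$ if that variance is known \citep{heinrich,wuyang}, and $n^{-1/(4J)}$ if it is not \citep{wuyang}.
\citet{bui} treats an unknown common covariance in higher dimensions.

For unequal variances, \citet{kmv} and \citet{moitra} used the heat equation to show that $4J-2$ moments determine the mixture.
They obtained polynomial rates, as did \citet{belkin}.
\citet{hardt} found the exponent $1/12$ for $J=2$.
\citet{ho} studied a fixed mixture fitted with too many components.
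They expressed the exponent through a system of polynomial equations, and evaluated it for one or two surplus components.
The formula in Section~\ref{sec:tight} agrees with these unequal-variance exponents and covers every $J$.

\subsection{Bounds on $\tau(\x)$ When the Noise Is Unconfounded}
\label{sec:bounds}

For $G\in\G_J$, let $D^\pm(G)$ denote \eqref{eq:D} applied to the law of the component mean $a$ under $G$.
Since $\mu_t=\int a\,dG_t$, the following interval is a function of $(e_1,G_0,G_1)$:
\begin{equation}\label{eq:T}
\TT=\TT(e_1,G_0,G_1)=\mu_1-\mu_0+\bigl[-e_0D^-(G_1)-e_1D^+(G_0),\;\;e_0D^+(G_1)+e_1D^-(G_0)\bigr].
\end{equation}

\begin{theorem}\label{th:id}
Under Assumptions 1 and 2, the values of $\tau(\x)$ compatible with the law of $(T,Y)$ form exactly the interval $\TT$.
If $\Gamma>1$, then $\TT$ lies in the interior of $\Tm$.
For every $\Gamma$, the length of $\TT$ is at most the largest difference between two component means of the same arm.
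\end{theorem}

The proof is in Appendix~\ref{app:id}.
In particular, $\TT$ stays bounded as $\Gamma\to\infty$, whereas $\Tm$ grows to the whole line.

\subsection{Constructing the Interval Estimator}
\label{sec:estimator}

A single fitted mixture commits to one division of the variance into confounding and noise.
We keep every division that fits the data, following the localization idea of \citet{donoho} and \citet{ignatiadis}.

Fix $\alpha\in(0,1/2)$.
Put $r(m)=b+\sqrt{\log(6/\alpha)/(2m)}$, and let $\widehat F_t$ be the empirical distribution function in arm $t$.
Call $(e',G_0',G_1')\in[0,1]\times\G_J^2$ \emph{feasible} if
\[
|e'-n_1/n|\le r(n),\qquad \sup_y|F_{G'_t}(y)-\widehat F_t(y)|\le r(n_t)\quad(t=0,1).
\]
An empty arm imposes no constraint.
Define $\widehat\TT$ as the convex hull of the intervals $\TT(e',G_0',G_1')$ over all feasible triples.
If there are none, $\widehat\TT$ is empty and the model is rejected.

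\subsection{Tightness of Bounds}
\label{sec:tight}

Three integers $1\le L\le K\le J$ govern the difficulty.
The analyst allows $J$ components, at most $K$ are present, and $L$ are clearly visible.
For $w>0$, let $\G(K,L,w)$ consist of those $G\in\G_K$ that have $L$ atoms of mass at least $w$ at pairwise distances $|a-a'|+|v-v'|^{1/2}\ge w$.
The whole model is $\G_J=\G(J,1,1/J)$.
Define
\begin{equation}\label{eq:N}
N=2(J+K-2L+1)\quad\text{if }L<J,\qquad N=1\quad\text{if }L=J .
\end{equation}
For the whole model with $J\ge2$, this gives $N=4J-2$.
Our central result is deterministic.

\begin{theorem}\label{th:stab}
There is a constant $C=C(J,\Theta,w)$ such that, for all $G\in\G(K,L,w)$ and $G'\in\G_J$,
\[
W_1(G,G')\le C\,\dK(G,G')^{1/N}.
\]
\end{theorem}

It yields the following guarantee for $\widehat\TT$, whose construction does not use $K$, $L$ or $w$.

\begin{theorem}\label{th:upper}
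Under Assumptions 1--3, $P(\TT\subseteq\widehat\TT)\ge1-\alpha$.
If also $G_0,G_1\in\G(K,L,w)$, then with probability at least $1-2\alpha$ this inclusion holds and every point of $\widehat\TT$ is
\begin{enumerate}
\item[(i)] within $C\varepsilon^{1/N}$ of $\TT$, and
\item[(ii)] within $C\varepsilon\sqrt{1+\log(1/\varepsilon)}$ of $\Tm$.
\end{enumerate}
Here $C$ depends only on $J,\Theta,\Gamma,\alpha$ and $w$.
\end{theorem}

By (ii), the slow rate in (i) concerns only the gain over the usual sharp interval.
The next result shows that the rate in (i) is optimal.
Call an interval procedure \emph{valid} if it contains $\tau(\x)$ with probability at least $1-\alpha$ whenever Assumptions 1--3 hold.

\begin{theorem}\label{th:lower}
Suppose that
\begin{enumerate}
\item[(i)] $\Gamma>1$ and $L<J$;
\item[(ii)] $G^*$ has exactly $L$ atoms, which lie in the interior of $\Theta$ and have masses greater than $w$, and $G^*\in\G(L,L,w)$;
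\item[(iii)] $G^*(a\le q)\ne\Gamma/(1+\Gamma)$ for every $q$.
\end{enumerate}
Then there is $c>0$ with the following property.
For every $n$, $b$ and $e_1$, there is a model satisfying Assumptions 1--3, with $P(T_i=1)=e_1$ and $G_0,G_1\in\G(K,L,w)$, under which every valid interval contains a point at distance at least $c\,\varepsilon^{1/N}$ from $\TT$ with probability at least $1-2\alpha$.

The mixing law of the more common arm can be any member of $\G(K,L,w)$.
If $K=L$, that of the rarer arm is $G^*$ itself.
\end{theorem}

Theorem~\ref{th:stab} is proved in Appendix~\ref{app:stab}.
Theorems~\ref{th:upper} and~\ref{th:lower} are proved in Appendix~\ref{app:est}, using the construction in Appendix~\ref{app:match}.

For $L=1$, condition (iii) always holds.
Hence, for $J\ge2$ and $\Gamma>1$, the optimal worst-case overshoot has order $\varepsilon^{1/(4J-2)}$.
At a fixed mixture with $K<J$ components in the interior of $\Theta$, it has order $\varepsilon^{1/(2(J-K+1))}$ for all but finitely many $\Gamma$.
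The lower bound applies to every procedure, including posterior and ensemble intervals.
Any interval that approaches $\TT$ faster must undercover somewhere in the model.

Theorem~\ref{th:upper} also controls deferral.
Suppose that we recommend a treatment only when $\widehat\TT$ is nonempty and excludes zero.
A wrong recommendation is then issued with probability at most $\alpha$.
If $\TT$ is farther than $C\varepsilon^{1/N}$ from zero, the correct one is issued with probability at least $1-2\alpha$, even when $\Tm$ contains zero.

\subsection{Consequences for Fitted Mixtures}
\label{sec:cons}

The first consequence involves no causal assumptions.

\begin{corollary}\label{cor:mix}
Fix $J\ge2$ and $\Theta$.
For estimators based on $n$ independent draws from $f_G$,
\[
\inf_{\widehat G}\ \sup_{G\in\G_J}\E\,W_1(\widehat G,G)\asymp n^{-1/(8J-4)} .
\]
Moreover, two distinct mixtures in $\G_J$ can share their first $4J-3$ moments, so the $4J-2$ moments of \citet{moitra} are necessary.
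\end{corollary}

The second converts the log loss of a mixture density network into a guarantee for its CATE interval, whatever the dimension of $\X$.

\begin{corollary}\label{cor:mdn}
Suppose that Assumptions 1 and 2 hold at every $\x$, with $e_0(\x),e_1(\x)\ge\eta>0$.
Let a fitted model output $\widehat e_1(\x)$ and $\widehat G_0(\x),\widehat G_1(\x)\in\G_J$.
Let $\Delta$ be its population excess log loss for $(T,Y)$ given $\X$.
Then the Hausdorff distance between $\TT(\widehat e_1,\widehat G_0,\widehat G_1)$ and $\TT$, averaged over $\X$, is at most $C(J,\Theta,\Gamma)\,(\Delta/\eta)^{1/(8J-4)}$.
\end{corollary}

Both are proved in Appendix~\ref{app:est}.

\section{Examples}
\label{sec:examples}

The simulation that \citet{jesson} take from \citet{kallus} satisfies Assumption 2.
A binary confounder moves the outcome by $\pm(2+x)$, where $x\in[-2,2]$, and the noise is $\mathcal N(0,1)$.
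By Theorem~\ref{th:id}, $\TT$ has length at most $2(2+x)$ for every $\Gamma$.
At $x=-2$, where the confounder does not affect the outcome, it is a single point.

In contrast, Jensen's inequality shows that $\Tm$ is at least as long as it would be for the noise alone.
That length is $2(\Gamma-\Gamma^{-1})\,\varphi\bigl(\Phi^{-1}(\Gamma/(1+\Gamma))\bigr)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.
It is about $1.55$ when $\log\Gamma=1$.

\citet{jesson} fit five components to these two-component data.
Table~\ref{tab:rates} shows what surplus components cost once they are read causally.

\begin{table}[ht]
\centering
\caption{Overshoot of $\widehat\TT$ when $b=0$.
The last four rates are optimal under the conditions of Theorem~\ref{th:lower}.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
True mixture & $J$ & $K$ & $L$ & Rate\\
\midrule
Two separated components & 2 & 2 & 2 & $n_*^{-1/2}$\\
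Two separated components & 3 & 2 & 2 & $n_*^{-1/8}$\\
Two separated components & 5 & 2 & 2 & $n_*^{-1/16}$\\
One component & 5 & 1 & 1 & $n_*^{-1/20}$\\
Worst case & 5 & 5 & 1 & $n_*^{-1/36}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

With a bounded number of Gaussian response classes, the variation on which a confounder can act is identified, and it gives a strictly narrower sharp interval for the CATE.
The exponent \eqref{eq:N} is the exact price of this separation when $L<J$.
Any lack of similarity or overlap enters the interval through its $N$th root.

The results have limits.
Identification rests on the Gaussian form, on the bound $J$, and on the untestable claim that noise within a class is unconfounded.
The constants in the rates come from compactness and are not explicit, although neither $\widehat\TT$ nor its coverage depends on them.
Finally, the endpoints of $\widehat\TT$ solve nonconvex problems in $6J-1$ variables, for which we do not give an efficient algorithm.

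\appendix

\section{CATE Interval}
\label{app:id}

\begin{proof}[Proof of Theorem~\ref{th:id}]
We apply the argument of \citet{dornguo} to the mixing laws.
Finite Gaussian mixtures are identifiable \citep{teicher}, so the law of $(T,Y)$ determines $e_1$, $G_0$ and $G_1$.
The case $\Gamma=1$ is immediate, so let $\Gamma>1$.

Call $\lambda:\Theta\to[\Gamma^{-1},\Gamma]$ \emph{admissible} for $G$ if $\int\lambda\,dG=1$.
For admissible $\lambda$ and any $q$,
\[
\int(\lambda-1)a\,dG=\int(\lambda-1)(a-q)\,dG\le\int\ell(a-q)\,dG .
\]
Equality holds when $q$ is a $\Gamma/(1+\Gamma)$-quantile of $a$ and $\lambda$ equals $\Gamma$ above $q$, $\Gamma^{-1}$ below $q$, and a normalizing value at $q$.
By symmetry and convexity, $\int(\lambda-1)a\,dG$ ranges over exactly $[-D^-(G),D^+(G)]$.

\emph{Validity.}
By Bayes' rule and Assumption 1, the law of $U$ given $T=1-t$ has a density in $[\Gamma^{-1},\Gamma]$ with respect to its law given $T=t$.
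So the law of $(a_t,v_t)$ given $T=1-t$ is $\lambda_tG_t$ for an admissible $\lambda_t$, and
\[
\E Y^t=\mu_t+e_{1-t}\int(\lambda_t-1)a\,dG_t .
\]
Hence $\tau(\x)\in\TT$.

\emph{Sharpness.}
Take any admissible $\lambda_0,\lambda_1$, and put $\gamma=1/(1+\Gamma)$.
Write $\lambda_t=\Gamma h_t+\Gamma^{-1}(1-h_t)$.
Then $0\le h_t\le1$ and $\int h_t\,dG_t=\gamma$.
Draw $T$ with $P(T=1)=e_1$, and obtain $V\in\{0,1\}$ by flipping $T$ with probability $\gamma$.
Given $(T,V)$, draw $U_0,U_1\in\Theta$ independently, with
\[
U_t\sim h_tG_t/\gamma\ \text{ if }V\ne t,\qquad U_t\sim(1-h_t)G_t/(1-\gamma)\ \text{ if }V=t .
\]
Let $U=(V,U_0,U_1)$, and draw $Y^t\sim\mathcal N(U_t)$ using fresh noise.
The odds ratio in Assumption 1 depends only on $V$ and equals $\Gamma^{\pm1}$.
The law of $U_t$ is $G_t$ given $T=t$, and $\lambda_tG_t$ given $T=1-t$.
So every point of $\TT$ is attained by a model with the observed law.

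\emph{Comparison.}
The function $\ell$ is convex and not affine, and Gaussian noise has full support.
Jensen's inequality therefore gives $\int\ell(\pm y-q)\,dQ_t>\int\ell(\pm a-q)\,dG_t$ for every $q$.
Choosing $q$ to minimize the left side gives $D^\pm(Q_t)>D^\pm(G_t)$.
Finally, $D^+(G_t)+D^-(G_t)$ is a difference of two weighted averages of the component means in arm $t$, and $e_0+e_1=1$.
This gives the bound on the length.
\end{proof}

\section{Stability of Mixtures with Unequal Variances}
\label{app:stab}

We allow formal variances of either sign.
For $\theta=(a,v)\in\R^2$, define
\[
E_\theta(z)=\exp(az+vz^2/2)=\sum_{j\ge0}H_j(a,v)\frac{z^j}{j!},\qquad \|\theta\|=|a|+|v|^{1/2}.
\]
Distances and balls in this appendix refer to the metric $\|\theta-\theta'\|$, and $B_R$ is the closed ball of radius $R$ about the origin.
For a finitely supported signed measure $\nu$ on $\R^2$, put
\[
\Lambda_\nu=\int E_\theta\,d\nu,\qquad M_j(\nu)=\Lambda_\nu^{(j)}(0)=\int H_j\,d\nu .
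\]
For $G\in\G_J$, $M_j(G)$ is the $j$th moment of $f_G$.
For a power series $\Lambda$, let $[\Lambda]_m=\max_{0\le j\le m}|\Lambda^{(j)}(0)|$.

We use two symmetries.
\emph{Translating} $\nu$ by $\theta$ multiplies $\Lambda_\nu$ by $E_\theta$.
For $\theta\in B_R$ this changes $[\Lambda_\nu]_m$ by at most a factor $C(m,R)$ in either direction.
\emph{Dilating} $\nu$ by the map $(a,v)\mapsto(ra,r^2v)$ multiplies distances by $r$ and $M_j$ by $r^j$.

The first lemma extends the zero counting of \citet{kmv} and \citet{moitra} to Gaussians with polynomial coefficients, which arise when components collide.

\begin{lemma}\label{lem:zeros}
Let $\theta_1,\dots,\theta_p$ be distinct, let $k_1,\dots,k_p\ge1$, and put $k=\sum_ik_i$.
Let $P_i$ be real polynomials, not all zero, with $\deg P_i\le2k_i-2$.
Then $\Lambda=\sum_iP_iE_{\theta_i}$ satisfies $[\Lambda]_{2k-2}>0$.
\end{lemma}

\begin{proof}
The function $\Lambda$ is not identically zero, because the nonzero term with the lexicographically largest $(v_i,a_i)$ dominates as $z\to+\infty$.
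After a translation, all $v_i$ are positive.
Let $u_1>\dots>u_m$ be their distinct values, and let $\varphi_v$ be the $\mathcal N(0,v)$ density.
For $s<u_l$, define
\[
g_{l,s}(y)=\sum_{i:\,v_i\ge u_l}P_i(-\partial_y)\varphi_{v_i-s}(y-a_i),\qquad \kappa_l=\sum_{i:\,v_i\ge u_l}k_i .
\]
We claim that $g_{l,s}$ has at most $2\kappa_l-2$ sign changes.

We use the variation-diminishing property of the Gaussian kernel \citep[Ch.~5]{karlin}.
It says that if $\R$ can be partitioned into $d+1$ intervals, possibly single points, on each of which a finite signed measure has one sign, then the convolution of that measure with $\varphi_v$ has at most $d$ sign changes.
A pointwise limit of functions with at most $d$ sign changes also has at most $d$.

With $g_{0,s}=0$, we have
\[
g_{l,s}=\varphi_{u_l-s}*\Bigl(g_{l-1,u_l}+\sum_{i:\,v_i=u_l}P_i(-\partial)\delta_{a_i}\Bigr).
\]
For small $h>0$ and each $i$ with $v_i=u_l$, modify the bracket in two ways.
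Set $g_{l-1,u_l}$ to zero on $[a_i,a_i+(2k_i-2)h]$.
Then replace $P_i(-\partial)\delta_{a_i}$ by its finite-difference approximation, which consists of at most $2k_i-1$ point masses in that interval.
The intervals are disjoint for small $h$, and the modified convolution converges pointwise to $g_{l,s}$ as $h\to0$.

For $l=1$, the modified bracket has at most $2\kappa_1-1$ atoms, hence at most $2\kappa_1-2$ sign changes.
For $l>1$, inserting a block of $2k_i-1$ consecutive signs into a sign sequence adds at most $2k_i$ changes.
The claim follows by induction on $l$.

Now $g=g_{m,0}$ satisfies $\int e^{zy}g(y)\,dy=\Lambda(z)$.
So $g$ is a nonzero analytic function with at most $2k-2$ sign changes.
Let $Q$ be a polynomial whose roots are simple and are exactly the points of sign change.
Then $Qg$ has one sign, so $\int Qg\ne0$.
This integral is a linear combination of $\Lambda^{(j)}(0)$ for $j\le2k-2$.
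\end{proof}

The next lemma makes this uniform over all configurations, including those that collide at several scales.
Grouping atoms by scale follows \citet{heinrich}.
The additional point here is that $k$ colliding components can only produce a polynomial coefficient of degree at most $2k-2$, which is what Lemma~\ref{lem:zeros} needs.

\begin{lemma}\label{lem:uniform}
Let $\nu$ have at most $k$ atoms, all in $B_R$.
\begin{enumerate}
\item[(a)] For all $j$, $|M_j(\nu)|\le C^{j+1}\sqrt{j!}\,[\Lambda_\nu]_{2k-2}$, where $C=C(k,R)$.
\item[(b)] If $\nu=\nu'+\nu''$ and the supports of $\nu'$ and $\nu''$ are at distance at least $\varrho>0$, then $[\Lambda_{\nu'}]_{2k-2}\le C(k,R,\varrho)\,[\Lambda_\nu]_{2k-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$.
For $Z\sim\mathcal N(0,1)$ and $(a,v)\in B_R$,
\begin{equation}\label{eq:H}
|H_j(a,v)|\le\E\bigl(|a|+|v|^{1/2}|Z|\bigr)^j\le C(R)^j\sqrt{j!}.
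\end{equation}
This proves (a) for one atom, and (b) is then trivial.
Let $k\ge2$, and assume (a) for all smaller values.

\emph{Step 1: colliding atoms.}
Suppose that (a) holds for $m$, and that $\nu$ has at most $m$ atoms in $B_r$, where $0<r\le1$.
Dilating to $B_1$ gives
\begin{equation}\label{eq:small}
|M_j(\nu)|\le C^{j+1}\sqrt{j!}\;r^{\,j-(2m-2)}\,[\Lambda_\nu]_{2m-2}\qquad(j>2m-2).
\end{equation}

Consider a sequence $\nu_n$ with $\Lambda_{\nu_n}\not\equiv0$ and a fixed number of atoms, whose locations converge.
Group the atoms by their limits $\theta_1,\dots,\theta_p$, and let $k_i$ be the group sizes.
Suppose that (a) holds for every $k_i$.
Write the transform of group $i$ as $E_{\theta_i}\Lambda_{n,i}$.
Then $\Lambda_{n,i}$ is the transform of a measure on $B_{r_n}$, with $r_n\to0$.
Put
\[
A_n=\max_i\,[\Lambda_{n,i}]_{2k_i-2},
\]
which is positive by (a).
By \eqref{eq:small}, along a subsequence,
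\begin{equation}\label{eq:limit}
\Lambda_{n,i}/A_n\to P_i\ \text{ coefficientwise},\qquad \deg P_i\le2k_i-2,\qquad\text{and not all }P_i\text{ vanish}.
\end{equation}

\emph{Step 2: proof of (b).}
If (b) fails, there are $\nu_n=\nu_n'+\nu_n''$ as in the statement with
\[
[\Lambda_{\nu_n}]_{2k-2}\big/[\Lambda_{\nu_n'}]_{2k-2}\to0 .
\]
Both parts are then nonzero for large $n$.
Pass to a subsequence on which each part has a fixed number of atoms with convergent locations.
By the separation, each limit group lies within one part.
So every $k_i<k$, and Step 1 applies.
By \eqref{eq:limit}, $[\Lambda_{\nu_n'}]_{2k-2}/A_n$ is bounded.
By \eqref{eq:limit} and Lemma~\ref{lem:zeros}, $[\Lambda_{\nu_n}]_{2k-2}/A_n$ has a positive limit.
This is a contradiction.

\emph{Step 3: proof of (a).}
We may assume that $\nu$ has at least two atoms.
Suppose first that its support contains the origin and has diameter $1$.
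The support splits into two nonempty sets at distance at least $1/k$.
Otherwise any two atoms would be joined by at most $k-1$ steps shorter than $1/k$.
Apply (b) to the two parts, and then the induction hypothesis to each part.
This proves (a) in this case.

Suppose next that the support contains the origin and has diameter $r\in(0,2R]$.
Dilating to diameter $1$ gives, for $j>2k-2$,
\[
|M_j(\nu)|\le C^{j+1}\sqrt{j!}\max_{i\le2k-2}r^{j-i}|M_i(\nu)|
\le C^{j+1}\max(1,2R)^j\sqrt{j!}\,[\Lambda_\nu]_{2k-2}.
\]
For $j\le2k-2$ there is nothing to prove.

A general $\nu$ is the translate of such a measure by some $\theta\in B_R$.
Translation replaces $M_j$ by $\sum_i\binom ji H_{j-i}(\theta)M_i$.
By \eqref{eq:H} and $i!\,(j-i)!\le j!$, the bound persists with a larger $C$.
\end{proof}

\begin{lemma}\label{lem:kolm}
For $G,G'\in\G_J$, $[\Lambda_{G-G'}]_{4J-2}\le C(J,\Theta)\,\dK(G,G')$.
\end{lemma}

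\begin{proof}
Otherwise there are $\nu_n=G_n-G_n'$ with $\dK(G_n,G_n')/[\Lambda_{\nu_n}]_{4J-2}\to0$.
Lemma~\ref{lem:uniform}(a) is now known for every number of atoms.
So we can pass to a subsequence satisfying \eqref{eq:limit}, with all $\theta_i\in\Theta$.

For real $\omega$, \eqref{eq:small} bounds the terms of $\Lambda_{n,i}(\mathrm i\omega)/A_n$ of degree above $2k_i-2$ by
\[
C'|\omega|^{2k_i-2}\sum_{l\ge1}\frac{(Cr_n|\omega|)^l}{\sqrt{l!}} .
\]
The sum tends to zero for each $\omega$.
By the Cauchy--Schwarz inequality it is at most $\exp(C^2r_n^2\omega^2)$.
Also $|E_{\theta_i}(\mathrm i\omega)|\le\exp(-v_{\min}\omega^2/2)$.
By dominated convergence, $\Lambda_{\nu_n}(\mathrm i\omega)/A_n$ converges in $L^1(d\omega)$ to $\sum_iP_i(\mathrm i\omega)E_{\theta_i}(\mathrm i\omega)$.
This limit is not identically zero, by Lemma~\ref{lem:zeros}.

By Fourier inversion, $(f_{G_n}-f_{G_n'})/A_n$ converges uniformly to a nonzero continuous function.
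Its integral over some bounded interval therefore has a nonzero limit, so $\dK(G_n,G_n')/A_n$ is bounded away from zero.
But $[\Lambda_{\nu_n}]_{4J-2}/A_n$ is bounded, a contradiction.
\end{proof}

Let $\|\nu\|_{\BL}$ be the supremum of $\int\psi\,d\nu$ over functions with $|\psi|\le1$ that are $1$-Lipschitz for $\|\cdot\|$.

\begin{lemma}\label{lem:holder}
Let $k\ge2$ and $m=2k-2$.
If $\nu$ has at most $k$ atoms in $B_R$ and total variation at most $2$, then $\|\nu\|_{\BL}\le C(k,R)\,[\Lambda_\nu]_m^{1/m}$.
\end{lemma}

\begin{proof}
Fix $k$ and use induction on the actual number of atoms.
For one atom, $\|\nu\|_{\BL}=|M_0|\le2|M_0|^{1/m}$.
Otherwise, translate one atom to the origin, let $r\le2R$ be the diameter of the support, and let $\tilde\nu$ be the dilation of $\nu$ by $1/r$.
Split $\tilde\nu$ into two nonzero parts at distance at least $1/k$.
Lemma~\ref{lem:uniform}(b) and the induction hypothesis give
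\[
\|\tilde\nu\|_{\BL}\le C[\Lambda_{\tilde\nu}]_m^{1/m}\le C\max(1,1/r)\,[\Lambda_\nu]_m^{1/m}.
\]
For a test function $\psi$, the function $\tilde\psi(a,v)=\{\psi(ra,r^2v)-\psi(0)\}/r$ is $1$-Lipschitz.
It is bounded by $1$ on the support of $\tilde\nu$, and we may truncate it elsewhere.
Hence
\[
\int\psi\,d\nu=\psi(0)M_0(\nu)+r\int\tilde\psi\,d\tilde\nu
\le2|M_0(\nu)|^{1/m}+C\max(r,1)\,[\Lambda_\nu]_m^{1/m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stab}]
Put $d=\dK(G,G')$ and $\nu=G-G'$.
Mark $L$ atoms of $G$ as in the definition of $\G(K,L,w)$.
Join two points in the union of the supports of $G$ and $G'$ if their distance is less than $w/(2J)$, and call the connected components \emph{clusters}.
Each cluster has diameter less than $w$, so it contains at most one marked atom.
Distinct clusters are at distance at least $w/(2J)$.
By Lemmas~\ref{lem:kolm} and~\ref{lem:uniform}(b), the restriction $\nu_S$ of $\nu$ to any cluster $S$ satisfies
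\begin{equation}\label{eq:cluster}
[\Lambda_{\nu_S}]_{4J-2}\le C_1d .
\end{equation}

If $C_1d\ge w$, the theorem holds because $W_1$ is bounded on $\G_J$.
Otherwise $|G(S)-G'(S)|<w$ for each $S$.
Each of the $L$ marked clusters then contains an atom of $G'$.
It follows that any cluster contains at most $K-L+1$ atoms of $G$ and at most $J-L+1$ atoms of $G'$.

If $L<J$, apply Lemma~\ref{lem:holder} with $k=J+K-2L+2$, for which $2k-2=N\le4J-2$.
Summing over clusters gives $\|\nu\|_{\BL}\le Cd^{1/N}$.
The set $\Theta$ is bounded, and $|a-a'|+|v-v'|\le C\|\theta-\theta'\|$ on it.
So Kantorovich duality gives $W_1(G,G')\le C\|\nu\|_{\BL}$.

If $L=J$, each cluster carries one atom $\pi\delta_{(a,v)}$ of $G$ and one atom $\pi'\delta_{(a',v')}$ of $G'$.
By \eqref{eq:cluster}, the quantities $\pi$, $\pi a$ and $\pi(a^2+v)$ differ from their primed versions by at most $C_1d$.
Since $\pi\ge w$, all parameters differ by at most $Cd$, and $W_1(G,G')\le Cd$.
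\end{proof}

\section{Confounding That Imitates Noise}
\label{app:match}

Moment matching is the standard route to lower bounds for mixtures \citep{hardt,heinrich,wuyang}.
The construction below gains two matched moments from each new component, whichever of the two mixtures receives it.

\begin{lemma}\label{lem:match}
Let $k_+\ge2$, $k_-\ge1$ and $\zeta>0$.
There are probability measures $P^+,P^-$ on $\R^2$, with $k_+$ and $k_-$ atoms respectively, such that
\begin{enumerate}
\item[(a)] $M_j(P^+)=M_j(P^-)$ for all $j<2(k_++k_-)-2$;
\item[(b)] $P^-$ has mass at least $1-\zeta$ at the origin;
\item[(c)] the laws of $a$ under $P^+$ and $P^-$ are within $\zeta$, in $W_1$, of $\frac12(\delta_{-1}+\delta_1)$ and $\delta_0$ respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
For a configuration $\mathbf p=(c_i,a_i,v_i)_{i\le k}$, write $M_j(\mathbf p)=\sum_ic_iH_j(a_i,v_i)$.
Call $\mathbf p$ \emph{regular} if its weights are nonzero, its points are distinct, and the map $(M_0,\dots,M_{2k-3})$ vanishes at $\mathbf p$ and has a surjective derivative there.

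The configuration $\frac12\delta_{(1,0)}+\frac12\delta_{(-1,0)}-\delta_{(0,1)}$ is regular with $k=3$.
Indeed, $\cosh z-e^{z^2/2}=O(z^4)$.
The derivatives in $c_1,a_1,c_2,a_2$ form, up to scaling of columns, the invertible confluent Vandermonde matrix at $\pm1$.

Let $\mathbf p$ be regular with $k\ge3$ atoms, and put $m=2k-2$.
We show how to add an atom with a weight of either sign and remain regular.
By Lemma~\ref{lem:zeros}, $M_m(\mathbf p)\ne0$.
The Hermite polynomials $\He_j(a)=H_j(a,-1)$ have simple real roots and satisfy $\He_{m+1}'=(m+1)\He_m$.
So $\He_m$ alternates in sign along the roots of $\He_{m+1}$.
Choose a root $\xi$ of $\He_{m+1}$ for which
\[
\gamma_0=-M_m(\mathbf p)/\He_m(\xi)
\]
has the desired sign.

For $\rho>0$, add an atom of weight $\gamma\rho^m$ at $(\xi/\rho+u,\,-1/\rho^2)$ to a configuration $\mathbf p'$ near $\mathbf p$.
The moments of the enlarged configuration are
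\[
\Psi_j(\rho;\mathbf p',\gamma,u)=M_j(\mathbf p')+\gamma\rho^{m-j}\He_j(\xi+\rho u),\qquad 0\le j\le m+1 .
\]
Because $\He_{m+1}(\xi)=0$, each $\Psi_j$ is a polynomial in all its arguments, including $\rho$.
At $\rho=0$,
\begin{align*}
\Psi_j&=M_j(\mathbf p')\qquad(j<m),\\
\Psi_m&=M_m(\mathbf p')+\gamma\He_m(\xi),\\
\Psi_{m+1}&=M_{m+1}(\mathbf p')+(m+1)\gamma\He_m(\xi)\,u .
\end{align*}
These all vanish at $(\mathbf p,\gamma_0,u_0)$, where $u_0=M_{m+1}(\mathbf p)/\{(m+1)M_m(\mathbf p)\}$.

At that point the derivative in $(\mathbf p',\gamma,u)$ is block triangular.
Its first block is surjective by regularity.
Its second block, in $(\gamma,u)$, has determinant $(m+1)\gamma_0\He_m(\xi)^2\ne0$.
By the implicit function theorem, for all small $\rho>0$ there is a zero of $\Psi(\rho;\cdot)$ with surjective derivative, and these zeros converge to $(\mathbf p,\gamma_0,u_0)$ as $\rho\to0$.
For fixed $\rho>0$, $(\gamma,u)$ is an invertible affine function of the new weight and mean.
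Hence the enlarged configuration is regular for small $\rho$.
As $\rho\to0$, the old atoms converge to $\mathbf p$, and the new atom satisfies $|c|(1+|a|)=O(\rho^{m-1})\to0$.

Starting from the three-atom configuration, add $k_+-2$ positive atoms and $k_--1$ negative atoms.
By taking each successive $\rho$ small enough, we keep the first three atoms arbitrarily close to their starting values, and $\sum|c_i|(1+|a_i|)$ over the other atoms arbitrarily small.
The positive and negative parts have equal mass because $M_0=0$.
Divide both by that mass, and translate the third atom to the origin.
Both operations preserve (a), and the result satisfies (b) and (c).
\end{proof}

\begin{lemma}\label{lem:pair}
Under conditions (i)--(iii) of Theorem~\ref{th:lower}, there are $c_1,C,\delta_0>0$ such that the following holds.
For each $\delta\in(0,\delta_0]$ there are $G^-_\delta\in\G(K,L,w)$ and $G^+_\delta\in\G_J$ whose mixtures have the same moments of order below $N$, and
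\[
D^+(G^+_\delta)-D^+(G^-_\delta)\ge c_1\delta,\qquad
\chi^2\bigl(f_{G^+_\delta}\,\|\,f_{G^-_\delta}\bigr)\le C\delta^{2N}.
\]
If $K=L$, then $G^-_\delta=G^*$.
\end{lemma}

\begin{proof}
By (iii), the convex piecewise linear function $R(q)=\int\ell(a-q)\,dG^*$ has a unique minimizer $a_*$.
This minimizer is the mean of some atom $\pi\delta_{(a_*,v_*)}$ of $G^*$, and
\[
R(q)\ge D^+(G^*)+c_0|q-a_*|\qquad\text{for some }c_0>0 .
\]
Take $P^\pm$ from Lemma~\ref{lem:match} with $k_+=J-L+1$ and $k_-=K-L+1$, so that $2(k_++k_-)-2=N$.
Form $G^\pm_\delta$ by replacing the chosen atom with $\pi$ times the image of $P^\pm$ under
\[
(a,v)\mapsto(a_*+\delta a,\;v_*+\delta^2v).
\]
For small $\delta$, all atoms lie in $\Theta$.
For small $\zeta$, $G^-_\delta$ keeps mass at least $w$ at $(a_*,v_*)$, so it belongs to $\G(K,L,w)$.
If $K=L$, then $P^-$ is the point mass at the origin and $G^-_\delta=G^*$.
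Dilation and translation preserve the matching of moments.

\emph{The causal gap.}
Suppose that the mean of the chosen atom were replaced by $a_*\pm\delta$ with equal probabilities.
The function $\ell(u)$ equals $\frac12(\Gamma-\Gamma^{-1})|u|$ plus a linear term.
So $R(q)$ would increase by $\frac\pi2(\Gamma-\Gamma^{-1})(\delta-|q-a_*|)_+$.
Its minimum would therefore increase by at least $2c_1\delta$, where $2c_1=\min\{c_0,\frac\pi2(\Gamma-\Gamma^{-1})\}$.
By Lemma~\ref{lem:match}(c) and the Lipschitz property of $D^+$,
\[
D^+(G^+_\delta)-D^+(G^-_\delta)\ge2c_1\delta-2(\Gamma-1)\zeta\delta .
\]
Since $c_1$ does not depend on $\zeta$, we can fix $\zeta$ so that the right side is at least $c_1\delta$.

\emph{The divergence.}
Fourier transformation shows that
\[
\partial_\delta^j\,\varphi_{v_*+\delta^2v}(y-a_*-\delta a)\big|_{\delta=0}=H_j(a,v)\,(-\partial_y)^j\varphi_{v_*}(y-a_*).
\]
So all $\delta$-derivatives of $f_{G^+_\delta}(y)-f_{G^-_\delta}(y)$ of order below $N$ vanish at $\delta=0$.
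Choose $\delta_0$ so that the perturbed variances lie in $[v_*/2,\,5v_*/4]$.
For $\delta\le\delta_0$, the $N$th derivative is a finite sum of such Gaussian densities multiplied by polynomials in $y$ with bounded coefficients.
Taylor's theorem then gives
\[
|f_{G^+_\delta}(y)-f_{G^-_\delta}(y)|\le C\delta^N\exp\{-(y-a_*)^2/(3v_*)\}.
\]
Since $f_{G^-_\delta}(y)\ge w\,\varphi_{v_*}(y-a_*)$ and $2/3>1/2$, the $\chi^2$ integral is at most $C\delta^{2N}$.
\end{proof}

\section{CATE Interval Estimator}
\label{app:est}

By \eqref{eq:D} and \eqref{eq:T}, the Hausdorff distance $d_{\mathrm H}$ satisfies
\begin{equation}\label{eq:lip}
d_{\mathrm H}\bigl(\TT(e_1,G_0,G_1),\,\TT(e',G_0',G_1')\bigr)\le C(\Theta,\Gamma)\Bigl(|e_1-e'|+\sum_tW_1(G_t,G_t')\Bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Condition on the treatments.
In arm $t$, write $Y_i=F_i^{-1}(V_i)$, where $F_i$ is the distribution function of $Y_i$ given $T_i=t$ and the $V_i$ are independent and uniform.
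Assumption 3 gives
\[
\mathbf 1\{V_i\le F_{G_t}(y)-b\}\le\mathbf 1\{Y_i\le y\}\le\mathbf 1\{V_i\le F_{G_t}(y)+b\}.
\]
The empirical distribution function of $m$ independent uniforms deviates from the true one by more than $s$ with probability at most $2e^{-2ms^2}$ \citep{massart}.
Hence $\sup|\widehat F_t-F_{G_t}|\le r(n_t)$, except with probability $\alpha/3$.
Hoeffding's inequality gives $|n_1/n-e_1|\le r(n)$, except with probability $\alpha/3$.
So the true triple is feasible with probability at least $1-\alpha$, and then $\TT\subseteq\widehat\TT$.

All the intervals involved lie in a bounded set depending only on $\Theta$ and $\Gamma$.
Parts (i) and (ii) are therefore trivial if $\varepsilon=1$ or $n_*<8\log(2/\alpha)$.
Otherwise, Chernoff's bound gives $\min_tn_t\ge n_*/2$ with probability at least $1-\alpha$.
On the intersection of the two events, every feasible triple satisfies
\[
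|e'-e_1|\le C\varepsilon,\qquad \dK(G_t,G_t')\le C\varepsilon\quad(t=0,1).
\]
Theorem~\ref{th:stab} and \eqref{eq:lip} give (i).

For (ii), Jensen's inequality places $\TT(e',G_0',G_1')$ inside the interval $\Tm$ computed from $(e',F_{G_0'},F_{G_1'})$.
The endpoints of $\Tm$ are Lipschitz in the propensity and in the $W_1$ distances between outcome laws.
These distances satisfy
\[
\int|F_{G_t}-F_{G_t'}|\,dy\le\int C\min\{\varepsilon,e^{-cy^2}\}\,dy\le C'\varepsilon\sqrt{1+\log(1/\varepsilon)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Exchanging the treatment labels if necessary, assume that $e_1\le1/2$, so $n_*=ne_1$.
Fix any $G_0\in\G(K,L,w)$.
Take $\delta=c_2\varepsilon^{1/N}$ in Lemma~\ref{lem:pair}, with $c_2\le\delta_0$ to be chosen.

In the first model, $G_1=G^-_\delta$ and all sampled units have the individual's law of $(T,Y)$.
In the second, $G_1=G^+_\delta$ and the CATE is the upper endpoint $\tau^+$ of $\TT(e_1,G_0,G^+_\delta)$.
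Both models exist by the construction in Appendix~\ref{app:id}.
The two mixtures have the same mean and $e_0\ge1/2$.
So $\tau^+$ exceeds the upper endpoint of the first model's interval by at least $c_1\delta/2$.

It remains to specify the sampled units in the second model.
If $b\ge n_*^{-1/2}$, then $\varepsilon\le2b$.
For small $c_2$,
\[
\dK(G^+_\delta,G^-_\delta)\le\sqrt C\,c_2^N\varepsilon\le b .
\]
Assumption 3 then allows the units to have exactly the same law as in the first model.

If $b<n_*^{-1/2}$, give the units the individual's law in the second model.
The Kullback--Leibler divergence between the two samples is at most $n_*C\delta^{2N}\le4Cc_2^{2N}$.
By Pinsker's inequality, their total variation distance is at most $\alpha$ for small $c_2$.

A valid interval contains $\tau^+$ with probability at least $1-\alpha$ in the second model.
In either case, it therefore contains $\tau^+$ with probability at least $1-2\alpha$ in the first.
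Take $c=c_1c_2/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $\widehat F$ be the empirical distribution function, and let $\widehat G$ minimize $\sup|F_{G'}-\widehat F|$ over the compact set $\G_J$.
Then $\dK(\widehat G,G)\le2\sup|\widehat F-F_G|$, which has expectation $O(n^{-1/2})$.
Theorem~\ref{th:stab} with $(K,L,w)=(J,1,1/J)$ and Jensen's inequality give the upper bound.

For the lower bound, apply Lemma~\ref{lem:pair} with the same $(K,L,w)$, with $\Gamma=2$, and with $G^*$ a point mass in the interior of $\Theta$.
The Lipschitz property of $D^+$ gives $W_1(G^+_\delta,G^-_\delta)\ge c_1\delta$.
Take $\delta=c\,n^{-1/(8J-4)}$ with $c$ small.
The two $n$-sample laws are then at total variation distance at most $1/2$, and Le Cam's two-point bound shows that the minimax risk is at least $c_1\delta/4$.
The same two mixtures share their first $4J-3$ moments.
\end{proof}

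\begin{proof}[Proof of Corollary~\ref{cor:mdn}]
By the chain rule for Kullback--Leibler divergence and Pinsker's inequality,
\[
\E_{\X}|\widehat e_1-e_1|^2\le\Delta/2,\qquad \E_{\X}\,\dK(G_t,\widehat G_t)^2\le\Delta/(2\eta).
\]
Apply \eqref{eq:lip} and Theorem~\ref{th:stab} at each $\x$, using $s\le s^{1/(4J-2)}$ for $s\in[0,1]$.
Jensen's inequality completes the proof.
\end{proof}

\end{document}
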